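# THE MEMORY COST OF RECURSIVE REGRESSION ESTIMATION UNDER NON-INVERTIBLE ARMA ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under strong mixing, recursive local polynomial estimators converge as fast as their nonrecursive versions. We show that dependence can nevertheless make a small memory cost a power of the sample size, whatever the updating rule. A regression function of Hölder smoothness $s$, or one of its derivatives, is estimated at an interior point. The design is i.i.d. uniform. The errors are independent of it and form a Gaussian ARMA process with moving average zeros on the unit circle, of largest multiplicity $q$. For $s\ge q$ we determine the minimax mean square error of one-pass estimators with $S\ge C\log n$ bits of memory. The bounds match up to constants, except in a narrow range of $S$ where a logarithmic factor remains. For $s=2$ and errors $e_t-e_{t-1}$, the risk for the function value is of order $(nS^2)^{-4/5}$ up to $S=(n/\log n)^{1/3}$, against $n^{-4/3}$ with unlimited memory.

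*Key words and phrases:* Recursive estimation, local polynomial fitting, minimax lower bound, memory constraint, moving average unit root, Hausdorff–Young inequality.

## 1. Introduction

A regression estimator is recursive when it can be updated from each new observation and a short summary of the earlier ones. The sample then need not be stored, and it is natural to ask how much accuracy this costs.

Let the observations follow the model
$$Y_t=m(X_t)+\varepsilon_t,\qquad t=1,\dots,n, \tag{1.1}$$
where the $X_t$ are independent and uniform on $[0,1]$, and the errors are stationary and independent of the design. The function $m$ has Hölder smoothness $s\in(p,p+1]$. The targets are $\beta_j=m^{(j)}(x)/j!$, $0\le j\le p$, at one point $x$. With independent Gaussian errors the optimal mean square error has the classical order $n^{-2(s-j)/(2s+1)}$ (Stone (1980)).

Vilar-Fernández and Vilar-Fernández (1998) introduced a recursive local polynomial estimator of the $\beta_j$ that stores $O(p^2)$ numbers. For strongly mixing data they proved asymptotic normality, with the same orders of bias and variance as the nonrecursive fit of Masry and Fan (1997). Their first simulation model is (1.1) with Gaussian AR(1) errors. Related results are due to Gu and Lafferty (2012) and Huang *et al.* (2014). Hall and Patil (1994), Kong and Xia (2019) and Yang and Yao (2021) studied the efficiency lost through recursion, which in these works is a constant factor.

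A nonrecursive estimator, however, may exploit the dependence. Xiao *et al.* (2003) lowered the asymptotic variance by filtering the residuals from a pilot estimate of the whole curve. For invertible ARMA errors this changes only the constant; see also Yang (2001) for minimax rates under dependence. We consider non-invertible errors, which arise for instance from over-differencing (see Davis and Song (2011) for such processes). Here filtering changes the rate, and the question is whether a recursive estimator can obtain the gain without storing the pilot. We prove that it cannot.

Throughout, $B(z)=1+B_1z+\dots+B_dz^d$ is a real polynomial of degree $d\ge1$ whose zeros all lie on the unit circle. Their largest multiplicity is $q$, and $q_0\ge0$ is the multiplicity of the zero at $1$. The spectral density of a non-invertible ARMA process of the kind just described lies between two positive multiples of $|B(e^{\mathrm i\lambda})|^2$ for such a $B$. For Gaussian errors of this type and $s\ge q$, the minimax risk with $S$ bits of memory turns out to have the order
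$$\big(nS^{s(2q-1)/q}\big)^{-2(s-j)/(2s+1)},\qquad C\log n\le S\le (n/\log n)^{q/(s+q)}, \tag{1.2}$$
with an additional term $n^{-1-2q_0}$ when $j=0$. Thus no estimator with $n^{o(1)}$ bits improves the classical exponent, although estimators with more memory do.

The closest memory lower bounds that we know concern independent data and targets that are themselves long. Quan and Lin (2022) treat a whole regression curve. Steinhardt and Duchi (2015), Sharan *et al.* (2019) and OpenAI (2026) treat high-dimensional coefficient vectors. In (1.2) the target is one number, for which $O(\log n)$ bits suffice under independence. The memory cost is created entirely by the dependence.

Section 2 defines the class of estimators and gives an algorithm. Section 3 states the lower bound, which is the main result, and the matching upper bound. Section 4 contains examples, and the proofs are in the Appendix.

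## 2. Recursive algorithm

Memory has to be counted in bits, since one exact real number can encode a whole sample. An *$S$-bit recursive estimator* has the form
$$M_t=F_t(M_{t-1},X_t,Y_t)\in\{0,1\}^S,\qquad \hat\beta_j=F_{n+1}(M_n), \tag{2.1}$$
with $M_0$ fixed. The measurable maps $F_t$ are arbitrary. They may depend on $t$, $n$, $x$, the smoothness class, the law of the errors, and a random seed independent of the data. None of this is charged to the memory. We write $S=\infty$ for the class of all estimators.

We now construct such an estimator for $s\ge q$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2[0,1]$, and put $\bar m=\int_0^1m$ and $m_0=m-\bar m$.

**The basic recursion.** Let $e^{\mathrm i\lambda_0}$ be a zero of $B$ of multiplicity $q$. Fix nonzero $C^\infty$ functions $\omega_1,\omega_2\ge0$ supported in $(0,1/2)$ and $(1/2,1)$ respectively. The vectors $(\omega_i(t/\ell)\cos\lambda_0t)_{t\le\ell}$, $i=1,2$, are orthogonal. Their squared norms are of order $\ell$ for all $\ell\ge\ell_*$, where $\ell_*\ge1$ is a constant. Their span therefore contains a vector $a$ with
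$$\sum a_t=0,\qquad \sum a_t^2=1,\qquad \max a_t^2\le C/\ell. \tag{2.2}$$

Suppose that earlier data have given a pilot estimate $\tilde m$ of $m_0$, and let $\|\phi\|=1$. Read $J$ consecutive segments of $\ell$ observations. Numbering the observations of the $i$-th segment from $1$ to $\ell$, compute
$$Z_i=\sum_t a_t\{Y_t-\tilde m(X_t)\},\quad W_i=\sum_t a_t\phi(X_t),\quad \hat c(\phi)=\langle\tilde m,\phi\rangle+\frac1J\sum_{i=1}^JZ_iW_i. \tag{2.3}$$
This estimates $\langle m_0,\phi\rangle$ with three running sums, each kept to $O(\log n)$ bits. As in Xiao *et al.* (2003), the filter acts on pilot residuals.

**The pilot.** Let $\mathcal P_k$ be the space of piecewise polynomials of degree at most $p$ on $2^k$ equal cells. We use the orthonormal basis of Alpert (1993). Level $0$ spans the polynomials with zero integral. Level $i\ge1$ spans $\mathcal P_i\ominus\mathcal P_{i-1}$, and each of its functions is supported in one cell of $\mathcal P_{i-1}$. By Taylor's formula the coefficients of $m_0$ at level $i$ are bounded by $L_12^{-i(s+1/2)}$, where $L_1$ depends only on the smoothness class. Put
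$$D=\min\big\{S,\ n^{q/(s+q)},\ (nS/\log n)^{q/(s+2q)}\big\},\qquad \ell_k=\lceil\ell_*2^{ks/q}\rceil. \tag{2.4}$$
Let $k^*$ be the largest integer with $2^{k^*}\le c_0D$, where $c_0$ is a small constant.

Start from $\tilde m_{-1}=0$. At stage $k=0,\dots,k^*$, estimate all coefficients of levels up to $k$ by (2.3), with $\tilde m=\tilde m_{k-1}$, $\ell=\ell_k$ and $J=J_02^k$ for a large integer constant $J_0$. Treat the coefficients in groups whose size is a small multiple of $S/\log n$, using fresh observations for each group. Clip each estimate to the bound for its level, and round it towards zero to a multiple of $2^{-k(s+1/2)}$. These values are the coefficients of $\tilde m_k$.

**The local fit.** Put
$$n^*=nD^{s(2q-1)/q},\qquad h=(n^*)^{-1/(2s+1)}.$$
Let $\phi_0,\dots,\phi_p$ be the orthonormal Legendre polynomials on $[x-h,x+h]$, extended by zero. Apply (2.3) to them on the second half of the sample, with $\tilde m=\tilde m_{k^*}$, $\ell=\ell_{k^*}$ and $J=\lfloor n/(2\ell)\rfloor$. At the same time compute the average $\hat{\bar m}$ of the residuals $Y_t-\tilde m(X_t)$, with weights proportional to $\omega_2(t/n)$. The estimate $\hat\beta_j$ is the $j$-th Taylor coefficient at $x$ of
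$$\hat{\bar m}+\sum_{i=0}^p\hat c(\phi_i)\phi_i. \tag{2.5}$$

## 3. Asymptotic analysis

We work with the following assumptions.

**(A.1)** The $X_t$ are independent and uniform on $[0,1]$, and $0<x<1$.

**(A.2)** $m$ belongs to the class $\mathcal H$ of functions on $[0,1]$ with $\max_{j\le p}\|m^{(j)}\|_\infty\le L$ and $|m^{(p)}(u)-m^{(p)}(u')|\le L|u-u'|^{s-p}$.

**(A.3)** The errors are centered, stationary and independent of the design, with spectral density $g$.

**(A.4)** The errors are Gaussian, and $g(\lambda)\ge c_1|B(e^{\mathrm i\lambda})|^2$ for some $c_1>0$.

**(A.5)** $g(\lambda)\le c_2\{|B(e^{\mathrm i\lambda})|^2+D^{-2s}\}$, with $D$ as in (2.4).

Assumption (A.4) is needed only for the lower bound, and (A.5) only for the upper bound. The term $D^{-2s}$ accommodates zeros that are merely close to the unit circle.

Let $R_j(n,S)$ be the infimum of $\sup_{m\in\mathcal H}E(\hat\beta_j-\beta_j)^2$ over all $S$-bit recursive estimators. Put $\pi_{n,0}=n^{-1-2q_0}$ and $\pi_{n,j}=0$ for $j\ge1$. All constants, including the threshold implicit in "large $n$", depend only on $s,L,x,B,c_1,c_2$.

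**THEOREM 1.** *Assume* (A.1)–(A.4). *For large $n$, all $\log_2n\le S\le\infty$ and $0\le j\le p$,*
$$R_j(n,S)\ge c\Big\{(n\ell^{2q-1})^{-2(s-j)/(2s+1)}+\pi_{n,j}\Big\},\qquad \ell=\min\big\{S^{\max(1,s/q)},\,n^{s/(s+q)}\big\}. \tag{3.1}$$

The proof places a random perturbation of height about $S^{-s}$ or less on $2S$ cells far from $x$. An estimator with $S$ bits cannot store it, so one expects it to act as white noise that fills the zeros of $g$. The difficulty is that the same perturbation is met again and again, and the estimator may learn different parts of it at different times.

We therefore condition on the perturbation and cut the sample into blocks. Given the innovations at its two ends, a block contains $d$ noiseless linear measurements of $m$, and so has infinite Fisher information. The main step shows that the information becomes finite, and of the right order, once the block has passed through $S$ bits.

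**THEOREM 2.** *Assume* (A.1)–(A.3), (A.5) *and $s\ge q$. There is a constant $C_0$ such that, for large $n$ and $C_0\log n\le S<\infty$, the algorithm of Section 2 is an $S$-bit recursive estimator and*
$$\sup_{m\in\mathcal H}E(\hat\beta_j-\beta_j)^2\le C\Big\{\big(nD^{s(2q-1)/q}\big)^{-2(s-j)/(2s+1)}+\pi_{n,j}\Big\},\qquad 0\le j\le p. \tag{3.2}$$

In (2.4), $D=S$ when $S\le(n/\log n)^{q/(s+q)}$, and $D=n^{q/(s+q)}$ when $S\ge n^{q/(s+q)}\log n$. The two theorems therefore give the following result.

**COROLLARY 1.** *Assume* (A.1)–(A.4), *$g(\lambda)\le c_2|B(e^{\mathrm i\lambda})|^2$ and $s\ge q$. For large $n$,*
$$R_j(n,S)\asymp\pi_{n,j}+\begin{cases}\big(nS^{s(2q-1)/q}\big)^{-2(s-j)/(2s+1)},& C_0\log n\le S\le (n/\log n)^{q/(s+q)},\\[3pt] n^{-2(s-j)q/(s+q)},& n^{q/(s+q)}\log n\le S\le\infty.\end{cases}$$

Between these two ranges the bounds differ by at most a power of $\log n$. For $s<q$, Theorem 1 still shows that $n^{o(1)}$ bits cannot improve the classical exponent, but we do not claim that (3.1) is sharp.

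## 4. Examples

Take $s=2$, the usual setting for local linear fitting, and let the $e_t$ be independent standard normal variables. Table 1 compares three error structures.

Table 1. Order of the minimax mean square error for $m(x)$ when $s=2$.

| Memory $S$ | Independent or AR(1) | $e_t+e_{t-1}$ | $e_t-e_{t-1}$ |
|---|---|---|---|
| $C_0\log n$ | $n^{-4/5}$ | $n^{-4/5}(\log n)^{-8/5}$ | $n^{-4/5}(\log n)^{-8/5}$ |
| $n^\alpha$, $0<\alpha<1/3$ | $n^{-4/5}$ | $n^{-\min\{1,(4+8\alpha)/5\}}$ | $n^{-(4+8\alpha)/5}$ |
| $n^{1/3}\log n$ or more | $n^{-4/5}$ | $n^{-1}$ | $n^{-4/3}$ |

The first column is classical. Stationary Gaussian AR(1) errors contain an independent white component, which gives the lower bound. The running sums $n^{-1}\sum_t\phi_i(X_t)Y_t$ with $h=n^{-1/5}$ attain it.

The other two columns follow from Corollary 1. In both, the observations are 1-dependent, so no strengthening of a mixing rate can remove the cost of recursion. Consider any method that stores a bounded number of $O(\log n)$-bit quantities, as the algorithm of Vilar-Fernández and Vilar-Fernández (1998) does at that precision. It can improve on $n^{-4/5}$ by at most a factor of order $(\log n)^{8/5}$, and this factor is attainable. In the last column an unrestricted method improves on it by $n^{8/15}$.

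An exact unit root is not required. If $\varepsilon_t=e_t-\vartheta e_{t-1}$ with $1/2\le\vartheta\le1$, then
$$2\pi g(\lambda)=\vartheta|1-e^{\mathrm i\lambda}|^2+(1-\vartheta)^2.$$
Theorems 1 and 2 give $R_0(n,S)\asymp(nS^2)^{-4/5}$, uniformly in $\vartheta$, for
$$C_0\log n\le S\le\min\{(1-\vartheta)^{-1/2},(n/\log n)^{1/3}\}.$$

## 5. Appendix: proofs

The constants $c,C>0$ may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The $N(0,\sigma^2I)$ density, in the dimension of its argument, is $\gamma_\sigma$, and $\gamma=\gamma_1$. Fourier transforms are $\hat f(w)=\int e^{\mathrm iw\cdot v}f(v)\,dv$.

The first lemma says that short descriptions of two independent vectors cannot resolve their inner product. Statements of this kind underlie the gap-Hamming lower bounds of Chakrabarti and Regev (2012) and Rao and Yehudayoff (2022). We need decay of arbitrary polynomial order, and obtain it from the sharp Hausdorff–Young inequality.

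**LEMMA 1.** *Let $U$ and $V$ be independent, with $V$ uniform on $[-\frac12,\frac12]^S$. Let $w=w(U)\in\mathbb R^S$ have a density bounded by $\sigma^{-S}$. Suppose that*
$$R(U,V)=\sum_{i=1}^{4^S}\alpha_i(U)\tilde\alpha_i(V),\qquad \sum_i|\alpha_i(U)\tilde\alpha_i(V)|\le1. \tag{5.1}$$
*Then, for $0<r\le S/2$,*
$$\big|E[Re^{\mathrm iw\cdot V}]\big|\le\Big(\frac{8\pi\sqrt{er}}{\sigma\sqrt S}\Big)^r.$$

PROOF. Put $\rho'=S/r\ge2$ and $1/\rho+1/\rho'=1$. The inequality of Beckner (1975) states that, for $f\in L^\rho(\mathbb R^S)$,
$$\|\hat f\|_{\rho'}\le(2\pi)^{S/\rho'}\big(\rho^{1/\rho}/\rho'^{\,1/\rho'}\big)^{S/2}\|f\|_\rho.$$
Apply Hölder's inequality in $U$, then the density bound, and then Beckner's inequality to $\tilde\alpha_i$ extended by zero outside the cube. Since $\rho^{1/\rho}\le e^{1/\rho'}$, we get
$$\big|E[\alpha_i\tilde\alpha_ie^{\mathrm iw\cdot V}]\big|\le\Big(\frac{2\pi}{\sigma}\sqrt{\frac e{\rho'}}\Big)^{S/\rho'}\big(E|\alpha_i\tilde\alpha_i|^\rho\big)^{1/\rho}.$$
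By Hölder's inequality for sums and (5.1), the last factors add up to at most $4^{S/\rho'}=4^r$. □

The second lemma is a form of the inequality of Glaeser (1963).

**LEMMA 2.** *If $f\ge0$ is $C^3$ on $[-1,1]$ and $|u|\le1$, then*
$$\big(\sqrt{f(u)}-\sqrt{f(0)}\big)^2\le9u^2\Big\{f(0)+\int_{-1}^1(|f''|+|f'''|)\Big\}.$$

PROOF. Let $M$ be the expression in braces. Then $f(0)\le M$ and $|f''|\le M$. From $f(\pm t)\ge0$ we get $|f'(0)|\le f(0)/t+Mt/2$ for $0<t\le1$, and hence $|f'(0)|\le2\sqrt{Mf(0)}$. With $b=|u|\sqrt M$ and $a=|\sqrt{f(u)}-\sqrt{f(0)}|$,
$$\tfrac23a\sqrt{f(0)}+\tfrac13a^2\le|f(u)-f(0)|\le2b\sqrt{f(0)}+b^2.$$
This forces $a\le3b$. □

PROOF OF THEOREM 1.

*Step 1. Reduction to moving average errors.*

By (A.4), the errors are distributed as $\sqrt{2\pi c_1}\sum_{k=0}^dB_ke_{t-k}+\varepsilon'_t$. Here $B_0=1$, the $e_t$ are independent standard normal variables, and $\varepsilon'$ is independent of them. We shall bound Bayes risks for priors that do not depend on the estimator. We may therefore condition on $\varepsilon'$ and on the seed, and absorb both into the maps $F_t$. After rescaling $Y$ and $L$, the estimator is deterministic and $\varepsilon_t=\sum_kB_ke_{t-k}$. We may also assume $|\hat\beta_j|\le L$.

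Fix a $C^\infty$ function $\psi$ supported in $(-\frac12,\frac12)$, with $\int\psi=0$ and $\psi^{(j)}(0)\ne0$ for $j\le p$. Scale it so that, for $h\le1$, all sums of translates of $h^s\psi(\cdot/h)$ on disjoint cells of length $h$, with coefficients in $[-1,1]$, belong to $\frac12\mathcal H$.

*Step 2. Decomposition into blocks.*

Let $T\le n$ be large, and put $\tau=\delta T^{-q}$ for a small constant $\delta$. Split the sample into $K=\lceil n/T\rceil\le2n/T$ blocks of length $T$, adding ignored observations at the end if necessary.

Consider one block, indexed by $1,\dots,T$. Its *boundary innovations* are the $d$ innovations preceding it and its own last $d$ innovations. Let $\mathsf B$ be the $T\times T$ lower triangular Toeplitz matrix with entries $B_{t-u}$. With $\vec m=(m(X_t))_{t\le T}$, the response vector equals $\vec m+\mathsf B(e_1,\dots,e_T)^{\mathsf T}$ plus a function of the preceding innovations.

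Let $A$ consist of the first $T-d$ rows of $\mathsf B^{-1}$. Let the rows of $N$ be an orthonormal basis of the span $\mathcal N$ of the last $d$ rows. Given the boundary innovations, the responses are in one-to-one correspondence with $(A\vec m+\vec e,\,N\vec m)$, where $\vec e\sim N(0,I_{T-d})$.

We add a small Gaussian perturbation to the responses, independently in each block, so that they correspond instead to
$$P=A\vec m+\vec e,\qquad y=\tau^{-1}N\vec m+\varsigma\vec e\,',\qquad \vec e\,'\sim N(0,I_d),\quad \varsigma=2^{-k_0}. \tag{5.2}$$
The covariance matrix of the original errors is nonsingular. Hence, for fixed $n$, the perturbed law of the data tends to the original law in total variation as $k_0\to\infty$, uniformly in $m$. It suffices to prove bounds that do not depend on $k_0$.

We record three facts about $A$ and $N$. The entries of $\mathsf B^{-1}$ are $b_{t-u}$, $t\ge u$, where $1/B(z)=\sum_{k\ge0}b_kz^k$. By partial fractions, $b_k$ is a fixed linear combination of terms $k^le^{\mathrm i\lambda k}$ with $l<q$. Thus
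$$\|A\|_F^2\le CT^{2q}. \tag{5.3}$$
For $\zeta\sim N(0,I_{T-d})$, expanding the powers $(t-u)^l$ bounds $|(A^{\mathsf T}\zeta)_u|$ by $CT^{q-1}$ times a finite sum of terms $|\sum_{t\ge u}(t/T)^le^{\mathrm i\lambda t}\zeta_t|$. Doob's maximal inequality gives, for each fixed $r\ge2$,
$$E\max_u|(A^{\mathsf T}\zeta)_u|^r\le CT^{r(q-1/2)}. \tag{5.4}$$

Finally, $\mathcal N$ is the orthogonal complement of the first $T-d$ columns of $\mathsf B$. It is therefore the solution space of $\sum_kB_kv_{u+k}=0$, $1\le u\le T-d$. Its complexification has the basis $((t/T)^le^{\mathrm i\lambda t})_{t\le T}$, where $e^{\mathrm i\lambda}$ is a zero of $B$ of multiplicity greater than $l$. The Gram matrix of this basis, divided by $T$, tends to a positive definite block diagonal matrix. Consequently
$$\max_t|v_t|\le C_1|v|/\sqrt T,\qquad v\in\mathcal N. \tag{5.5}$$

*Step 3. The prior and the design.*

In Steps 3–6 we assume $S^{\max(1,s/q)}\le n^{s/(s+q)}$. Put $\kappa=3/(128C_1^2)$ and
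$$T=\big\lceil(10/\kappa)S^{\max(1,s/q)}\big\rceil.$$
Choose an interval $I\subset[0,1]$ of length $1/4$ at distance at least $1/4$ from $x$. Divide it into $2S$ equal cells with centers $x_i$. Let $\varphi$ be an odd $C^\infty$ function supported in $(-\frac12,\frac12)$, with $|\varphi|\le1$ and $\varphi(u)=2u$ for $|u|\le\frac14$. For $\theta\in\{0,1\}$ and a small $h$, take
$$m(u)=\theta h^s\psi\Big(\frac{u-x}h\Big)+\Delta(u),\qquad \Delta(u)=\tau\sum_{i=1}^{2S}V_i\,\varphi\big(8S(u-x_i)\big), \tag{5.6}$$
where $V$ is uniform on $[-\frac12,\frac12]^{2S}$. Since $\tau\le\delta S^{-s}$, we have $m\in\mathcal H$ for small $\delta$.

The *label* of $X_t$ is $X_t$ itself if $X_t\notin I$. Otherwise it records the cell containing $X_t$ and whether $X_t$ lies in the middle half of that cell. In the latter case let $U_t=8S(X_t-x_i)$ be the position in the cell, and let $U$ collect these positions over the block. Given the labels, the $\varphi(U_t)$ are independent and symmetric, and those from middle halves are uniform on $[-\frac12,\frac12]$. The vector $\vec\psi=(h^s\psi((X_t-x)/h))_{t\le T}$ is a function of the labels.

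Call the labels of a block *regular* if the following holds for every unit vector $v\in\mathcal N$: at least $S$ cells each contain, in their middle half, at least $\kappa T/S$ points $X_t$ with $|v_t|\ge1/(4\sqrt T)$. We claim that
$$\Pr(\text{the labels are not regular})\le Ce^{-S}. \tag{5.7}$$

By (5.5) it suffices to verify the property with threshold $1/(2\sqrt T)$ on a $1/(4C_1)$-net of the unit sphere of $\mathcal N$. Such a net has bounded size. For each of its vectors, (5.5) shows that at least $3T/(4C_1^2)=32\kappa T$ indices meet this threshold.

If the property fails, the middle halves of some $S$ cells receive fewer than $\kappa T$ of the corresponding points. These halves have total length $1/16$, so the count is binomial with mean at least $2\kappa T$. Chernoff's bound and a union over the sets of cells give the probability bound $4^Se^{-\kappa T/4}\le e^{-S}$. This proves (5.7).

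*Step 4. Moment and oscillation bounds.*

In Steps 4 and 5 we condition on the boundary innovations and on regular labels of one block. Then $U$ and $V$ are independent, and $V$ is still uniform. Put
$$\vec\Delta=(\Delta(X_t))_{t\le T},\qquad\Lambda=A\vec\Delta,\qquad\Xi=\tau^{-1}N\vec\Delta,\qquad r=4(d+1),\qquad r'=r+r^2/2.$$
Given $V$, the coordinates of $\vec\Delta$ are independent, symmetric and bounded by $\tau$. Hence, with $\zeta$ standard normal,
$$Ee^{r'|\Lambda|^2}=Ee^{\sqrt{2r'}\,\zeta\cdot\Lambda}\le Ee^{r'\tau^2|A^{\mathsf T}\zeta|^2}\le(1-2r'\tau^2\|A\|_F^2)^{-1/2}.$$
By (5.3) and Hoeffding's inequality, we obtain for small $\delta$
$$Ee^{r'|\Lambda|^2}\le2,\qquad E|\Xi|^r\le C. \tag{5.8}$$

Next fix $\xi\in\mathbb R^d\setminus\{0\}$ and $\zeta'\in\mathbb R^{T-d}$, and set $W(\zeta')=\tau\sqrt T\max_t|(A^{\mathsf T}\zeta')_t|$. We claim that every $R$ of the form (5.1) satisfies
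$$\big|E\big[Re^{\mathrm i(\xi\cdot\Xi+\zeta'\cdot\Lambda)}\big]\big|\le C|\xi|^{-r}\qquad\text{if }|\xi|\ge8W(\zeta'). \tag{5.9}$$
Indeed, the phase equals $\sum_iw_iV_i$, where
$$w_i=\sum_{t:\,X_t\in\text{cell }i}\upsilon_t\varphi(U_t),\qquad \upsilon=N^{\mathsf T}\xi+\tau A^{\mathsf T}\zeta'.$$
Apply regularity to $v=N^{\mathsf T}\xi/|\xi|$. For each of $S$ cells, the sum $w_i$ contains at least $\kappa T/S$ uniform variables whose coefficients satisfy $|\upsilon_t|\ge|\xi|/(8\sqrt T)$.

By Ball (1986), a linear combination of independent uniform variables on $[-\frac12,\frac12]$ with coefficient vector $a$ has density at most $\sqrt2/|a|$. Adding independent terms preserves this bound. Thus these $S$ variables $w_i$ are independent, with densities at most $C\sqrt S/|\xi|$. Condition on the $V_i$ and $U_t$ of the other cells, and apply Lemma 1 with $\sigma=c|\xi|/\sqrt S$. This is allowed because $S\ge\log_2n\ge2r$, and it proves (5.9).

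*Step 5. The information that survives one block.*

Let $\mu$ and $\nu$ be the memory states before and after the block. Then $\nu=F(\mu,U,P,y)$ for some measurable $F$. Let $\varpi(\mu\mid V)$ be the conditional probability of $\mu$ under $\theta=0$. For $u\in\mathbb R^d$ define
$$p_u(\nu\mid\mu,V)=E_U\iint 1\{F(\mu,U,P,y)=\nu\}\,\gamma(P-\Lambda)\,\gamma_\varsigma(y-\Xi-u)\,dP\,dy.$$
Write $H^2(p,p')=\sum_\nu(\sqrt{p(\nu)}-\sqrt{p'(\nu)})^2$. We prove that, uniformly in $\varsigma$,
$$E_V\sum_\mu\varpi(\mu\mid V)\,H^2\big(p_u(\cdot\mid\mu,V),p_0(\cdot\mid\mu,V)\big)\le C|u|^2. \tag{5.10}$$

This is trivial for $|u|>1$. Let $\partial$ denote differentiation along a fixed unit vector of $\mathbb R^d$. By Lemma 2 it suffices to show, for $l=2,3$ and all $u$, that
$$\Theta:=E_V\sum_{\mu,\nu}\varpi(\mu\mid V)\,|\partial^lp_u(\nu\mid\mu,V)|\le C. \tag{5.11}$$
Put
$$R_{P,y}(U,V)=\sum_{\mu,\nu}1\{F(\mu,U,P,y+u)=\nu\}\;\varpi(\mu\mid V)\operatorname{sign}\partial^lp_u(\nu\mid\mu,V).$$
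For each $(P,y)$ this has the form (5.1), since there are $4^S$ pairs $(\mu,\nu)$. This is where the memory bound is used. Moreover,
$$\Theta=|\mathcal I(\partial^l\gamma_\varsigma)|,\qquad \mathcal I(\chi)=\iint E\big[R_{P,y}\,\gamma(P-\Lambda)\,\chi(y-\Xi)\big]\,dP\,dy.$$

Write
$$\partial^l\gamma_\varsigma=\partial^l\gamma+\sum_{k=1}^{k_0}\chi_k,\qquad \chi_k=\partial^l(\gamma_{2^{-k}}-\gamma_{2^{1-k}}).$$
Since $|R_{P,y}|\le1$, we have $|\mathcal I(\partial^l\gamma)|\le C$. Scaling and direct calculation give
$$\int(1+|y|^r)|\chi_k(y)|\,dy\le C8^k,\qquad|\hat\chi_k(\xi)|\le2\cdot4^{-k}|\xi|^{l+2}. \tag{5.12}$$
We show that $|\mathcal I(\chi_k)|\le C2^{-k}$.

Introduce a real variable $z$ and the density $f(P,z)=\gamma(P-\Lambda)\gamma(z-1-P\cdot\Lambda)$. It satisfies
$$\int f\,dz=\gamma(P-\Lambda),\qquad\iint e^{rz}f\,dP\,dz=e^{r'(1+|\Lambda|^2)}. \tag{5.13}$$
With independent standard normal $\eta\in\mathbb R$ and $\zeta\in\mathbb R^{T-d}$, it can also be written as
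$$f(P,z)=\gamma(P)e^{z-1/2}\gamma(z-P\cdot\Lambda)e^{-|\Lambda|^2/2}=\frac{\gamma(P)e^z}{\sqrt{2\pi e}}\,E_{\eta,\zeta}\big[e^{-\mathrm i\eta z}e^{\mathrm i(\eta P+\zeta)\cdot\Lambda}\big]. \tag{5.14}$$
Insert the first identity of (5.13) into $\mathcal I(\chi_k)$. Put $\varrho=2^{k/(d+1)}$, and split the domain of integration into two parts.

On the part where $|y|>\varrho$ or $e^z>\varrho$, use $|R_{P,y}|\le1\le\varrho^{-r}(|y|^r+e^{rz})$. By (5.8), (5.12) and (5.13), its contribution is at most $C8^k\varrho^{-r}=C2^{-k}$.

On the remaining part, use (5.14) and the Fourier inversion formula for $\chi_k$. The expectation over $(U,V)$ then takes the form in (5.9), with $\zeta'=\eta P+\zeta$. Under the weight $\gamma(P)$, the vector $P$ is standard normal and independent of $(\eta,\zeta)$. So (5.4) gives $EW(\eta P+\zeta)^r\le C$.

Apply (5.9) when $8W\le|\xi|$, and the trivial bound $1$ otherwise. By Markov's inequality, the modulus of the expectation over $(U,V)$, averaged over $(P,\eta,\zeta)$, is at most $C(1+|\xi|)^{-r}$ for every $y$. The integrals over $y$ and $z$ contribute $C\varrho^d$ and $\varrho$. This part is therefore bounded by
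$$C\varrho^{d+1}4^{-k}\int_{\mathbb R^d}|\xi|^{l+2}(1+|\xi|)^{-r}\,d\xi\le C2^{-k},$$
because $r>d+5$. Summing over $k$ proves (5.11), and hence (5.10).

*Step 6. Summation over the blocks.*

Consider the record consisting of $V$, all labels, all boundary innovations, and the states at the ends of the blocks. It determines the estimate. Reveal $V$ first and the rest block by block. The new labels and boundary innovations are independent of the past, and their law does not depend on $\theta$.

Let $p^\theta$ be the conditional law of the new state. Then $p^0=p_0$. The law $p^1$ is obtained from $p_u$, with $u=\tau^{-1}N\vec\psi$, by shifting $\vec e$ by $A\vec\psi$. The Hellinger distance cannot increase under a common randomization, so the formula for a Gaussian shift gives $H^2(p^1,p_u)\le|A\vec\psi|^2/4$.

The coordinates of $\vec\psi$ are independent and centered, with variance $Ch^{2s+1}$. Let $H_k^2$ denote $H^2(p^0,p^1)$ in block $k$, and let $E_0$ denote expectation under $\theta=0$. The triangle inequality, (5.3), (5.7) and (5.10) give
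$$E_0H_k^2\le C(\|A\|_F^2+d\tau^{-2})h^{2s+1}+Ce^{-S}\le CT^{2q}h^{2s+1}+Ce^{-S}.$$
Choose $h=c(nT^{2q-1})^{-1/(2s+1)}$ with $c$ small. Since $S\ge\log_2n$, we have $ne^{-S}\to0$. Thus $\sum_kE_0H_k^2\le1/8$ for large $n$.

We finish with a chain argument for the Hellinger distance (compare Jayram (2009)). Let $\mathcal L_k$ be the product of $\sqrt{p^1/p^0}$ over the first $k$ blocks, evaluated at the realized states. Under $\theta=0$, $\mathcal L_k^2$ is a supermartingale. Given everything revealed before the $k$-th state, $\mathcal L_k$ has mean $\mathcal L_{k-1}(1-H_k^2/2)$.

Let $k'$ be the first $k$ with $\mathcal L_k>4$, or $K$ if there is none. Then
$$E_0\mathcal L_{k'}\ge1-2\sum_kE_0H_k^2\ge\tfrac34,\qquad E_0[\mathcal L_{k'};\mathcal L_{k'}>4]\le\tfrac14E_0\mathcal L_{k'}^2\le\tfrac14.$$
Hence $E_0\mathcal L_K\ge1/2$. Since $E_0\max(1,\mathcal L_K^2)\le2$, the Cauchy–Schwarz inequality gives $E_0\min(1,\mathcal L_K^2)\ge1/8$. The two error probabilities of any test of $\theta$ based on the record therefore sum to at least $1/8$.

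In (5.6), $\beta_j=\theta h^{s-j}\psi^{(j)}(0)/j!$. It follows that $R_j(n,S)\ge ch^{2(s-j)}$. This is the first term of (3.1) when $S^{\max(1,s/q)}\le n^{s/(s+q)}$.

*Step 7. Bounds that hold for all estimators.*

For larger $S$, use Step 2 with $h=cn^{-q/(s+q)}$ and $T=\lceil16dnh\rceil$. Take
$$m=h^s\sum_{i=1}^G\theta_i\psi\big((\cdot-x_i)/h\big)$$
on $G\ge1/(2h)$ disjoint cells of length $h$ in $[0,1]$, with $x_1=x$. Let the $\theta_i$ be independent with density $\cos^2(\pi\theta/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$.

Given the design and all boundary innovations, (5.2) is a Gaussian linear model in $(\theta_i)$. Write its information matrix as $\mathcal J_1+\mathcal J_2$, where the two parts come from the vectors $P$ and $y$ respectively. For small $c$,
$$E\operatorname{tr}\mathcal J_1\le CGnT^{2q-1}h^{2s+1}\le G/4,\qquad\operatorname{rank}\mathcal J_2\le dK\le G/4.$$

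The multivariate van Trees inequality (Gill and Levit (1995)) bounds the conditional Bayes risk for $\theta_1$ below by the first diagonal entry of $(\pi^2I+\mathcal J_1+\mathcal J_2)^{-1}$. The trace of this matrix is at least $\pi^{-2}(G-\operatorname{tr}\mathcal J_1-\operatorname{rank}\mathcal J_2)$. The cells are exchangeable under (A.1), so each diagonal entry has expectation at least $1/(2\pi^2)$. Hence $R_j(n,\infty)\ge cn^{-2(s-j)q/(s+q)}$, which is the first term of (3.1) with $\ell=n^{s/(s+q)}$.

Finally, $\sum_kB_k(t-k)^{q_0}$ is a nonzero constant in $t$. Adding a constant $\theta$ to $m$ is therefore equivalent to shifting each $e_t$ by a fixed multiple of $\theta t^{q_0}$. The resulting Kullback–Leibler divergence is at most $C\theta^2n^{1+2q_0}$. The two-point bound gives $R_0(n,\infty)\ge cn^{-1-2q_0}$, and the proof is complete. □

PROOF OF THEOREM 2.

*Step 1. Time and memory.*

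A coefficient of $\tilde m_k$ at level $i$ takes at most $C(k-i+1)$ bits. The two pilots held during stage $k$ thus occupy at most $C\sum_{i\le k}2^i(k-i+1)\le C2^k$ bits. This is at most $S/2$ when $c_0$ is small. The running sums fit in the other half, by the choice of the group size and for $C_0$ large.

Stage $k$ reads at most $C2^{k(1+s/q)}(1+2^k\log n/S)$ observations. By (2.4), all the stages together read at most $n/2$ when $c_0$ is small.

To implement the running sums, truncate $Y_t$ at $\pm n^{C'}$, round to multiples of $n^{-C''}$, and clip $\hat c(\phi)$ and $\hat{\bar m}$ to $[-L,L]$, which contains their targets. By Chebyshev's inequality, truncation occurs with probability $O(n^{1-2C'})$. Choosing $C'$ and then $C''$ large, these operations add at most any prescribed negative power of $n$ to each mean square error below. We absorb this term into the constants.

*Step 2. Accuracy of the basic recursion.*

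Since $B$ is real, $|B(e^{\mathrm i\lambda})|\le C|1-e^{\mathrm i(\lambda\pm\lambda_0)}|^q$ for either sign. The $q$-th differences of $\omega_i(t/\ell)$ are $O(\ell^{-q})$. Parseval's identity and (A.5) therefore give, for $\ell=\ell_k$ and $k\le k^*$,
$$E\Big(\sum_ta_t\varepsilon_t\Big)^2\le C(\ell_k^{-2q}+D^{-2s})\le C4^{-ks}. \tag{5.15}$$

Let the pilot $\tilde m\in\mathcal P_k$ have zero integral. Put $f=m_0-\tilde m$ and $\phi^\circ=\phi-\int\phi$. Because $\sum a_t=0$,
$$Z_i=\sum_ta_t\varepsilon_t+\sum_ta_tf(X_t),\qquad W_i=\sum_ta_t\phi^\circ(X_t).$$
Condition on all the errors and on the earlier design points. The products $Z_iW_i$ are then independent, with mean $\langle f,\phi\rangle$. Expanding the fourth moment bounds their conditional second moments by
$$2\Big(\sum_ta_t\varepsilon_t\Big)^2+6\|f\|^2+2\|f\|_\infty^2\max_ta_t^2.$$

Projecting $f$ on $\mathcal P_k$ shows that $\|f\|_\infty\le C(2^{k/2}\|f\|+2^{-ks})$. Since $s\ge q$, we have $\ell_k\ge2^k$. Together with (2.2) and (5.15), this yields
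$$E\{\hat c(\phi)-\langle m_0,\phi\rangle\}^2\le\frac CJ\big(4^{-ks}+E\|m_0-\tilde m\|^2\big). \tag{5.16}$$

*Step 3. Accuracy of the pilot.*

Put $\epsilon_k=E\|m_0-\tilde m_k\|^2$. Clipping does not increase the error of a coefficient. Rounding and the omitted levels contribute $O(4^{-ks})$. Summing (5.16) over at most $(p+1)2^k$ coefficients gives
$$\epsilon_k\le C4^{-ks}+(C/J_0)\,\epsilon_{k-1},$$
with $C$ independent of $J_0$. Choose $J_0$ so that $C/J_0\le4^{-s}/2$, and only then choose $c_0$ in Step 1. Since $\epsilon_{-1}\le L^2$, induction gives $\epsilon_k\le C4^{-ks}$. In particular $\epsilon_{k^*}\le CD^{-2s}$.

*Step 4. Accuracy of the local fit.*

In the last stage $J\asymp nD^{-s/q}$. By (5.16), each $\hat c(\phi_i)$ has mean square error at most $C/n^*$. Also $|\phi_i^{(j)}(x)|\le Ch^{-j-1/2}$. By Taylor's formula, the $j$-th derivative at $x$ of $\sum_i\langle m_0,\phi_i\rangle\phi_i$ differs from $m_0^{(j)}(x)$ by $O(h^{s-j})$. The sum in (2.5) therefore contributes at most
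$$C\big(h^{2(s-j)}+h^{-2j-1}/n^*\big)\le C(n^*)^{-2(s-j)/(2s+1)}.$$

The term $\hat{\bar m}$ matters only for $j=0$. The argument for (5.15), applied at frequency zero with $q_0$ in place of $q$, gives
$$E(\hat{\bar m}-\bar m)^2\le Cn^{-1-2q_0}+C(D^{-2s}+\epsilon_{k^*})/n\le C(\pi_{n,0}+1/n^*).$$
This proves (3.2). □

## References

Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators, *SIAM J. Math. Anal.*, **24**, 246–262.

Ball, K. (1986). Cube slicing in $\mathbb R^n$, *Proc. Amer. Math. Soc.*, **97**, 465–473.

Beckner, W. (1975). Inequalities in Fourier analysis, *Ann. of Math.*, **102**, 159–182.

Chakrabarti, A. and Regev, O. (2012). An optimal lower bound on the communication complexity of gap-Hamming-distance, *SIAM J. Comput.*, **41**, 1299–1317.

Davis, R. A. and Song, L. (2011). Unit roots in moving averages beyond first order, *Ann. Statist.*, **39**, 3062–3091.

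Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli*, **1**, 59–79.

Glaeser, G. (1963). Racine carrée d'une fonction différentiable, *Ann. Inst. Fourier*, **13**, 203–210.

Gu, H. and Lafferty, J. (2012). Sequential nonparametric regression, arXiv:1206.6408.

Hall, P. and Patil, P. (1994). On the efficiency of on-line density estimators, *IEEE Trans. Inform. Theory*, **40**, 1504–1512.

Huang, Y., Chen, X. and Wu, W. B. (2014). Recursive nonparametric estimation for time series, *IEEE Trans. Inform. Theory*, **60**, 1301–1312.

Jayram, T. S. (2009). Hellinger strikes back: a note on the multi-party information complexity of AND, *Proc. APPROX–RANDOM 2009*, 562–573.

Kong, E. and Xia, Y. (2019). On the efficiency of online approach to nonparametric smoothing of big data, *Statist. Sinica*, **29**, 185–201.

Masry, E. and Fan, J. (1997). Local polynomial estimation of regression functions for mixing processes, *Scand. J. Statist.*, **24**, 165–179.

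OpenAI (2026). Memory and precision in noiseless Gaussian regression, preprint, github.com/openai/math.

Quan, M. and Lin, Z. (2022). Optimal one-pass nonparametric estimation under memory constraint, arXiv:2208.08668.

Rao, A. and Yehudayoff, A. (2022). Anticoncentration and the exact gap-Hamming problem, *SIAM J. Discrete Math.*, **36**, 1071–1092.

Sharan, V., Sidford, A. and Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error, *Proc. 51st ACM Symposium on Theory of Computing*, 890–901.

Steinhardt, J. and Duchi, J. (2015). Minimax rates for memory-bounded sparse linear regression, *Proc. 28th Conference on Learning Theory*, 1564–1587.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators, *Ann. Statist.*, **8**, 1348–1360.

Vilar-Fernández, J. A. and Vilar-Fernández, J. M. (1998). Recursive estimation of regression functions by local polynomial fitting, *Ann. Inst. Statist. Math.*, **50**, 729–754.

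Xiao, Z., Linton, O. B., Carroll, R. J. and Mammen, E. (2003). More efficient local polynomial estimation in nonparametric regression with autocorrelated errors, *J. Amer. Statist. Assoc.*, **98**, 980–992.

Yang, Ying and Yao, F. (2021). Online estimation for functional data, arXiv:2111.02750.

Yang, Yuhong (2001). Nonparametric regression with dependent errors, *Bernoulli*, **7**, 633–655.
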